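# THE NOISE FLOOR OF MULTICHANNEL SINGULAR SPECTRUM ANALYSIS: THE EXACT EDGE CORRECTION AND THE WEAKEST SEPARABLE MODE

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

Multichannel singular spectrum analysis counts oscillatory modes as eigenvalues of a block-Hankel matrix above a noise floor. Bernadotte and Menshikov place the threshold at the Marchenko–Pastur edge times $1+\kappa$ and fit $\kappa$ by simulation. We determine how small $\kappa$ can be and how weak a mode can be while still separating from the noise.

Take $m$ channels of unit Gaussian white noise, a window $L$ and $K$ columns, with $m,L\to\infty$, $mL/K\to\beta\in(0,\infty)$ and $(\log L)/m\to\alpha<\infty$. The floor converges to $(1+\sqrt\beta)^2(1+\kappa_*)$, where $\kappa_*$ is given by a limit of explicit variational problems. It is positive for every $\alpha>0$, and $\kappa_*\sim\alpha\sqrt\beta$ as $\alpha\to0$. The constant comes from the Benjamin–Ono soliton.

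For a signal of fixed rank with convergent eigenvalues, the same problem gives the necessary and sufficient strength for a gap between signal and noise eigenvalues. If $m\le K^{1/3}$, the results extend to independent noise with bounded third absolute moments.

**Keywords** Multichannel singular spectrum analysis · Block-Hankel matrix · Noise floor · Rank estimation · Large deviations · Benjamin–Ono soliton

## 1 Introduction

A sum of $\mu$ oscillatory modes has a trajectory matrix of rank $2\mu$. In noise this rank is estimated with a threshold, so the method is limited by the largest eigenvalue that noise alone produces, the floor $\rho$.

Bernadotte and Menshikov [1] prove that the count is exact for an interval of thresholds if the weakest signal eigenvalue exceeds $4\rho$. They identify $\rho$ when $(mL)^2/K\to0$. When $\beta=mL/K$ stays fixed, they use the edge $(1+\sqrt\beta)^2$ of a matrix with independent entries, note that they know no proof for it, and add a correction fitted as $\kappa_{95}\approx0.44\,L^{0.71}K^{-0.52}m^{-0.22}$.

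This paper finds how far these statements can be improved for Gaussian white noise when $m,L\to\infty$, $mL/K\to\beta$ and $(\log L)/m\to\alpha<\infty$.

1. The floor, and each of any fixed number of the following noise eigenvalues, converges to $\rho_*=(1+\Lambda)(1+\beta/\Lambda)$, where $\Lambda(\alpha,\beta)$ is defined variationally (Theorem 2).
2. The uncorrected edge is the limit if and only if $\alpha=0$. The limiting correction satisfies $\kappa_*\sim\alpha\sqrt\beta$ for small $\alpha$ (Theorem 1, Corollary 1). Any fixed correction below $\kappa_*$ makes the count diverge (Corollary 2).
3. For a signal of fixed rank with convergent eigenvalues, the interval of correct thresholds keeps a positive length if and only if the limit of the weakest signal eigenvalue exceeds $\Lambda$ (Theorem 3). Thus $4\rho$ can be lowered to $\Lambda$ and no further.
4. The limits are the same for independent noise with bounded third absolute moments if $m\le K^{1/3}$. This condition holds automatically for $\alpha>0$ (Proposition 2).

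### 1.1 Relation to earlier work

For complex Gaussian noise, Loubaton [2] proved convergence to the Marchenko–Pastur edge when $L=O(K^a)$ with $a<2/3$, and conjectured that this exponent is optimal. The inequality of Bandeira, Boedihardjo and van Handel [3], recalled in (3) below, already reaches further, to $m\gg\log^3K$. For one channel, Sen and Virág [4] and Onatski [5] found the precise logarithmic growth of the norm. None of these results covers $m\asymp\log L$, although this scale is familiar from band matrices with independent entries [6].

The large deviations of Section 4 use the tilting method of Guionnet and Husson [7]. The infimum over eigenvector profiles follows [8, 9]; the Kronecker matrices of [9] are the closest model. The choice of the tilt by continuity follows [10]. We give a full proof because our covariance model is not the one treated there.

Theorem 3 uses the outlier argument of [11], which was applied to block-Hankel noise in [12]. Proposition 2 uses the Lindeberg method [13], as does [4].

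That spectral tails are governed by localized optimal fluctuations is an old idea in physics [14]. A Benjamin–Ono equation has also appeared at the spectral edge of a different model [15]. Inequality (6) is a periodic version of the sharp Gagliardo–Nirenberg inequality whose optimizer is the soliton [16, 17].

What is added here is the exact floor of the trajectory matrix at the logarithmic scale, its explicit first-order correction, and the resulting threshold for the count.

## 2 The trajectory matrix of white noise

### 2.1 Setting

Let $X=X^{\rm sig}+E\in\mathbb R^{m\times N}$, with $X^{\rm sig}$ deterministic, and let $K=N-L+1$. The matrix $\mathcal H_L(X)\in\mathbb R^{mL\times K}$ has entry $x_j(l+k)$ in row $(j,l)$ and column $k$, for $0\le l<L$ and $0\le k<K$. Put

$$\ell_i(X)=\sigma_i(\mathcal H_L(X))^2/K,\qquad \rho=\ell_1(E).$$

Until Section 6.2 the entries of $E$ are independent standard Gaussians. The regime is

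$$m,L\to\infty,\qquad \frac{mL}K\to\beta\in(0,\infty),\qquad \frac{\log L}m\to\alpha\in[0,\infty). \tag{1}$$

It implies $L/N\to0$ and $N=e^{(\alpha+o(1))m}$. We write

$$\gamma=1+\sqrt\beta,\qquad \theta(\lambda)=\theta_\beta(\lambda)=(1+\lambda)(1+\beta/\lambda).$$

The function $\theta$ increases from $\gamma^2$ to infinity on $[\sqrt\beta,\infty)$. The Cauchy transform $g$ of the Marchenko–Pastur law of ratio $\beta$ satisfies

$$z=\frac1{g(z)}+\frac1{1-\beta g(z)},\qquad g(\theta(\lambda))=\frac1{\lambda+\beta}. \tag{2}$$

"With high probability" means with probability tending to one.

### 2.2 Frequency form

For a window $d$, define the unit vectors $w_d(t)=d^{-1/2}(e^{2\pi ilt/d})_{l=0}^{d-1}$. They satisfy $\int_0^dw_dw_d^*\,dt=I$. Given $\xi_0,\dots,\xi_{n-1}\in\mathbb C^m$ with $n\ge d$, let $Y_{d,n}$ be the $md\times n$ matrix with columns

$$\sqrt h\;\xi_k\otimes w_d(hk),\qquad h=d/n.$$

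An *arc* $A$ is a set of cyclically consecutive indices, and $Y_{d,n}[A]$ consists of the corresponding columns. Adding a constant to all the arguments $hk$ does not change its norm.

Extend $\mathcal H_L(E)$ to an $mL\times N$ matrix $\mathcal C$ by reading time modulo $N$. Let $\xi_k=N^{-1/2}\sum_tE(t)e^{-2\pi ikt/N}$, where $E(t)$ is column $t$ of $E$. Then $\mathcal C/\sqrt N$ is $Y_{L,N}$ times a unitary matrix.

The entries of all the $\xi_k$ are orthonormal in $L^2$. For $0<k<N/2$ they are independent standard complex Gaussians, and $\xi_{N-k}=\bar\xi_k$.

### 2.3 Gaussian estimates

For a centred Gaussian matrix $Y$, let $v^2$ be the norm of the covariance matrix of its entries, and let $\sigma^2=\max(\|\mathbb EYY^*\|,\|\mathbb EY^*Y\|)$. We use three facts.

First, by [3, Corollary 2.2 and Lemma 2.5], if $n_Y$ is the larger dimension of $Y$,

$$\mathbb E\|Y\|\le\|\mathbb EYY^*\|^{1/2}+\|\mathbb EY^*Y\|^{1/2}+C(v\sigma)^{1/2}(\log n_Y)^{3/4}. \tag{3}$$

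Second, for self-adjoint $Y$ and $\operatorname{Im}z>0$, [3, Theorem 2.8] gives

$$\|\mathbb E(z-Y)^{-1}-G\|\le v^2\sigma^2(\operatorname{Im}z)^{-5}.$$

Here $G$ is the solution of $G=(z-\mathbb E[YGY])^{-1}$ with negative imaginary part, which is unique [18].

Third, $Y$ is a $v$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector. Gaussian concentration therefore applies to Lipschitz functions of $Y$.

**Lemma 1 (The bulk)** *Let $Y$ be a sequence of centred Gaussian matrices with $\mathbb EYY^*=I$, $\mathbb EY^*Y=\beta'I$, $\beta'\to\beta$ and $v\to0$. Put $\check Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$. For every compactly supported Lipschitz function $f$,*

$$\big\|\mathbb Ef(\check Y)-\operatorname{diag}\big(\nu_1(f)I,\nu_2(f)I\big)\big\|\to0,$$

*where $\nu_1,\nu_2$ are the laws on $[-\gamma,\gamma]$ with Cauchy transforms $g_1(z)=zg(z^2)$ and $g_2=1/(z-\beta g_1)$. For deterministic $B$, the variable $\operatorname{tr}Bf(\check Y)$ deviates from its mean by more than $t$ with probability at most $4\exp(-c_ft^2/(v^2\|B\|_F^2))$.*

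*Proof.* For $\check Y$, the equation for $G$ is solved by $\operatorname{diag}(g_1I,g_2I)$ with $g_1=1/(z-g_2)$ and $g_2=1/(z-\beta'g_1)$. Eliminating $g_2$ gives (2) with ratio $\beta'$. This proves the first claim for the functions $(z-x)^{-1}$ with $z\notin\mathbb R$, whose span is dense in $C_0(\mathbb R)$. The second claim follows from concentration and the inequality $\|f(M)-f(M')\|_F\le\operatorname{Lip}(f)\|M-M'\|_F$ for self-adjoint matrices. □

The lemma applies to $\mathcal H_L(E)/\sqrt K$, for which $v^2\le L/K$. It also applies to $Y_{d,n}$ with independent standard complex Gaussian $\xi_k$ and $mh\to\beta$, for which $v^2=h$.

## 3 The variational problem

### 3.1 Definition

Let $\varphi(x)=x-\log(1+x)$ and $\lambda>\sqrt\beta$. The *symbol* of a positive semidefinite $d\times d$ matrix $R$ is $r(t)=w_d(t)^*Rw_d(t)$. When $\max r<\lambda/\beta$, put

$$J_{\beta,\lambda}(R)=\operatorname{tr}\varphi(R)-\frac1\beta\int_0^d\varphi\Big(-\frac\beta\lambda\,r(t)\Big)dt.$$

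With $s\ge0$ ranging over the values for which $J_{\beta,\lambda}(sR)$ is defined, set

$$I_d(\beta,\lambda)=\inf_{R\succeq0,\,R\ne0}\ \sup_sJ_{\beta,\lambda}(sR),\qquad \Lambda_d=\inf\{\lambda>\sqrt\beta:I_d(\beta,\lambda)>\alpha\}. \tag{4}$$

Section 4 shows that $e^{-mI_d}$ is, to exponential order, the probability that $Y_{d,n}$ produces an eigenvalue at least $\theta(\lambda)$. The long window contains about $e^{\alpha m}$ independent frequency bands, which explains the definition of $\Lambda_d$.

For $c\ge1$,

$$I_d(\beta,c\lambda)\ge c\,I_d(\beta,\lambda),\qquad I_d(c\beta,c\lambda)\ge I_d(\beta,\lambda). \tag{5}$$

Indeed, $\varphi\ge0$ and $\varphi(cx)\ge c\varphi(x)$ for $x\ge0$. Hence $J_{\beta,c\lambda}(cR)\ge cJ_{\beta,\lambda}(R)$ and $J_{c\beta,c\lambda}(R)\ge J_{\beta,\lambda}(R)$.

### 3.2 The problem near the edge

**Theorem 1 (Cost of a small excess)** *Fix $\beta$ and put $\eta=1-\beta/\lambda^2$. As $\eta\downarrow0$, both $\liminf_dI_d(\beta,\lambda)$ and $\limsup_dI_d(\beta,\lambda)$ equal*

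$$\frac{\eta^2}{4\gamma^2}\big(1+O(\eta^{1/3})\big).$$

*Proof.* Put $b=\beta/\lambda$, so that $b^2/\beta=1-\eta$ and $b^3/\beta=\sqrt\beta(1-\eta)^{3/2}$. For $R\succeq0$ define

$$S=\int r^2,\qquad V=\int r^3,\qquad D=\operatorname{tr}R^2-S.$$

The quadratic part of $J(R)$ is $\frac12(D+\eta S)$.

*Two inequalities.* Let $r_j=\sum_{l'-l=j}R_{ll'}$. Then $r(t)=d^{-1}\sum_jr_je^{2\pi ijt/d}$ and $S=d^{-1}\sum_j|r_j|^2$. Cauchy–Schwarz on each diagonal gives $\operatorname{tr}R^2\ge\sum_j|r_j|^2/(d-|j|)$, so

$$D\ge d^{-2}\sum_j|j||r_j|^2.$$

In the sum $d^2V=\sum_{j_1+j_2+j_3=0}r_{j_1}r_{j_2}r_{j_3}$, the terms with a zero index contribute at most $3r_0\sum|r_j|^2\le3(dS)^{3/2}$. The others contribute

$$6\operatorname{Re}\sum_{j,k\ge1}r_jr_k\bar r_{j+k}\le6\Big(\sum_{j\ge1}|r_j|^2\Big)\Big(\sum_{j\ge1}j|r_j|^2\Big)^{1/2},$$

by Cauchy–Schwarz in the pair $(j,k)$. Therefore

$$V\le\tfrac3{\sqrt2}\,S\sqrt D+3S^{3/2}d^{-1/2}. \tag{6}$$

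Next let $T=\int r\,w_dw_d^*\,dt$. Jensen's inequality in the eigenbases of $R$ and $T$ gives the Berezin–Lieb inequalities $V\le\operatorname{tr}R^3$ and $\operatorname{tr}T^k\le\int r^k$. Since $\operatorname{tr}RT=S$, we have $\|R-T\|_F^2\le D$. The triangle inequality in the Schatten 3-norm now gives

$$V\le\operatorname{tr}R^3\le(V^{1/3}+D^{1/2})^3. \tag{7}$$

*Lower bound.* Scale a given $R\ne0$ so that $D+\eta S=H:=3\eta^2/(2\gamma^2)$. Then $\operatorname{tr}R^2\le H/\eta$, so $\max r=O(\eta^{1/2})$ and $J(R)$ is defined.

Under this constraint $S\sqrt D$ is largest at $D=H/3$. Thus (6) gives $V\le H/\gamma+O(d^{-1/2})$.

Use $\varphi(x)\ge x^2/2-x^3/3$ for $x\ge0$ and $\varphi(-x)\le x^2/2+x^3/(3(1-x))$ for $0\le x<1$. Together with (7), they give

$$J(R)\ge\frac H2-\frac13\operatorname{tr}R^3-\frac{\sqrt\beta}3\big(1+O(\eta^{1/2})\big)V\ge\frac H2-\frac H3\big(1+O(\eta^{1/3})\big)-o(1)$$

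as $d\to\infty$, uniformly in $R$. Finally, $H/6=\eta^2/(4\gamma^2)$.

*Upper bound.* Take the positive definite matrix $R_{ll'}=d^{-1}e^{-|l-l'|/(\eta d)}$. Then $r_j=(1-|j|/d)e^{-|j|/(\eta d)}$. As $d\to\infty$, Riemann sums give

$$S\to\int_{-1}^1(1-|x|)^2e^{-2|x|/\eta}dx=\eta+O(\eta^2),$$

$$D\to\int_{-1}^1|x|(1-|x|)e^{-2|x|/\eta}dx=\tfrac12\eta^2+O(\eta^3),$$

$$V\to6\iint_{x,y>0,\ x+y<1}(1-x)(1-y)(1-x-y)e^{-2(x+y)/\eta}dx\,dy=\tfrac32\eta^2+O(\eta^3).$$

Row sums give $\|R\|\le2\eta+1/d$, so $\operatorname{tr}R^4=O(\eta^3)$ for large $d$.

Use $\varphi(x)\le x^2/2-x^3/3+x^4/4$, $\varphi(-x)\ge x^2/2+x^3/3$ and (7). For large $d$ they give

$$J(sR)\le\eta^2\Big(\frac34s^2-\frac\gamma2s^3+O(\eta)\Big),\qquad0\le s\le2.$$

The cubic has maximum $1/(4\gamma^2)$ and is negative at $s=2$. Since $\varphi(x)/x^2$ decreases on $(-1,\infty)$, the ratio $J(sR)/s^2$ decreases in $s$. Hence $J(sR)$ stays negative for $s>2$. □

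**The shape of the fluctuation.** For large $d$ and small $\eta$, the test matrix has symbol close to $\eta\,U(2\pi\eta t)$, where $U(x)=2/(1+x^2)$. This is the Benjamin–Ono soliton, which solves $|\partial_x|U+U=U^2$. The operator $|\partial_x|$ enters because a window of length $d$ contains $d-|j|$ pairs of samples at lag $j$.

## 4 Large deviations for a fixed window

**Proposition 1 (Upper tail)** *Fix $d$ and $\lambda>\sqrt\beta$. Let the $\xi_k$ be independent standard complex Gaussian vectors, and let $m\to\infty$ with $md/n\to\beta$. Then*

*(a)* $\ \limsup m^{-1}\log\mathbb P(\|Y_{d,n}\|^2\ge\theta(\lambda))\le-I_d(\beta,\lambda)$;

*(b)* $\ \liminf m^{-1}\log\mathbb P(\|Y_{d,n}\|^2>x)\ge-I_d(\beta,\lambda)$ *for every $x<\theta(\lambda)$.*

*Proof.* Write $Y=Y_{d,n}$ and $W=YY^*$. By (3), $\mathbb E\|Y\|\le\gamma+o(1)$.

*A partition function.* For $u=(u_1,\dots,u_m)\in(\mathbb C^d)^m$, let $Q(u)=m^{-1}\sum_ju_ju_j^*$, with symbol $q$. Let $\mathcal Q=\{Q\succeq0:\beta\max q<1\}$.

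The form $u^*Wu$ is a sum of independent exponential variables with means $hm\,q(hk)$. Hence, uniformly for $Q(u)$ in compact subsets of $\mathcal Q$,

$$\mathbb Ee^{u^*Wu}=\prod_k\big(1-hm\,q(hk)\big)^{-1}=\exp\Big(-\frac m\beta\int\log(1-\beta q)+o(m)\Big).$$

For a closed ball $\mathcal U$ of positive definite matrices in $\mathcal Q$, put

$$Z(z,\mathcal U)=\pi^{-md}\int_{Q(u)\in\mathcal U}e^{-u^*(z-W)u}du.$$

By the complex Wishart formula, the image of $\pi^{-md}du$ under $Q$ is $e^{md+o(m)}(\det Q)^{m-d}dQ$. Laplace's method gives

$$\frac1m\log\mathbb EZ(z,\mathcal U)\to-\min_{\mathcal U}\Phi_z,\qquad\Phi_z(Q)=z\operatorname{tr}Q-d-\log\det Q+\frac1\beta\int\log(1-\beta q). \tag{8}$$

For $z>\gamma^2$ write $\Phi_z^0=\Phi_z(g(z)I)$. Substitution, using (2) and $\operatorname{tr}R=\int r$, gives

$$\Phi_z\big(g(z)(I+R)\big)-\Phi_z^0=J_{\beta,\theta^{-1}(z)}(R). \tag{9}$$

By (2), $\Phi_z^0/d$ has derivative $g(z)$ and equals $\log z+o(1)$ at infinity. It is therefore the integral of $\log(z-\cdot)$ against the Marchenko–Pastur law.

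Fix $\delta>0$ with $z-\delta>\gamma^2$. Apply Lemma 1 to truncations of $(z-x^2)^{-1}$ and $\log(z-x^2)$. Here both $v^2$ and $\|B\|_F^2$ are $O(1/m)$. Thus, outside an event of probability $e^{-cm^2}$, the inequality $\|W\|\le z-\delta$ implies

$$\Big\|\frac1m\sum_j[(z-W)^{-1}]_{jj}-g(z)I\Big\|\le\delta,\qquad\Big|\frac1m\log\det(z-W)-\Phi_z^0\Big|\le\delta, \tag{10}$$

where $[\cdot]_{jj}$ denotes a diagonal $d\times d$ block.

*(a)* Let $e$ be a unit top eigenvector of $W$. The matrix $mQ(e)$ has trace one. By concentration, for large $M$ the event $\|W\|>M$ is negligible at the exponential rate in question. On the rest of the event in (a), the pair $(\|W\|,mQ(e))$ lies in a compact set. It suffices to prove the bound, up to an arbitrarily small error in the rate, in a neighbourhood of each point $(y,R)$ of that set.

By (5), we can choose $s$ such that $J_{\beta,\theta^{-1}(y)}(sR)\ge I_d(\beta,\lambda)-\varepsilon$. Let $\mathcal U$ be a small ball around $g(y)(I+sR)$. Take $\delta$ much smaller than its radius, and put $z=y+2\delta$.

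Suppose that $(\|W\|,mQ(e))$ is within $\delta$ of $(y,R)$ and that (10) holds. Let $\Gamma$ be the centred complex Gaussian law with covariance $(z-W)^{-1}$, and let $u_0=\sqrt{m\,g(y)s}\,e$.

Under $\Gamma$, the matrices $Q(u\pm u_0)$ have mean within $O(\delta)$ of the centre of $\mathcal U$, by (10). Their entries have variance $O(1/(m\delta^2))$. So the symmetric set

$$\mathcal S=\{u:Q(u+u_0)\in\mathcal U,\ Q(u-u_0)\in\mathcal U\}$$

has $\Gamma(\mathcal S)\ge\frac12$ for large $m$. Shifting the Gaussian density and using the symmetry gives

$$\Gamma(\mathcal S+u_0)\ge e^{-u_0^*(z-W)u_0}\,\Gamma(\mathcal S)\ge\tfrac12e^{-3\delta g(y)sm}.$$

Consequently

$$Z(z,\mathcal U)\ge\frac{\Gamma(\mathcal S+u_0)}{\det(z-W)}\ge\tfrac12e^{-m(\Phi_z^0+O(\delta))}.$$

By Markov's inequality and (8), the supposed event has probability at most

$$\exp\Big(-m\big(\min_{\mathcal U}\Phi_z-\Phi_z^0-O(\delta)-o(1)\big)\Big).$$

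For small $\mathcal U$ and $\delta$, (9) shows that the rate is at least $I_d(\beta,\lambda)-2\varepsilon$.

*(b)* Fix $R\ne0$ and put $z=\theta(\lambda)$. We may assume $x>\gamma^2$. Choose $x<x_0<x_1<z$. Let $\mathbb P_u$ be the law tilted by $e^{u^*Wu}$.

By unitary invariance in $\mathbb C^m$, the law of the spectrum under $\mathbb P_u$ depends only on $Q=Q(u)$. We may take $u_1,\dots,u_d$ to be the columns of $\sqrt m\,Q^{1/2}$ and the other $u_j$ to be zero. The tilt then changes only the covariance of the first $d$ coordinates of each $\xi_k$. The new covariance is $(I-hm\,\bar a_ka_k^\top)^{-1}$, where $a_k=Q^{1/2}w_d(hk)$.

Realize the tilted matrices $Y_Q$ on one probability space by multiplying these coordinates by the square root of their covariance. On compact subsets of $\mathcal Q$, uniformly in large $m$:

- $\operatorname{Var}\|Y_Q\|=O(1/m)$, by concentration.
- $\mathbb E\|Y_Q-Y_{Q'}\|_F^2\to0$ as $\|Q-Q'\|\to0$, because $hn=d$. Thus the functions $Q\mapsto\mathbb E\|Y_Q\|$ are equicontinuous.
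- $Y_Q-Y_0$ has rank at most $d^2$, so the limiting spectral law is unchanged.

Follow the path that runs through the matrices $tI$ from $0$ to $g(z)I$, and then through $g(z)(I+sR)$. The Rayleigh quotient at $u$ gives

$$\mathbb E\|Y_Q\|^2\ge\frac1{\operatorname{tr}Q}\int\frac q{1-\beta q}-o(1).$$

Since $q$ is smooth, the integral diverges as the path approaches $\beta\max q=1$. Stop the path at a point where this quotient exceeds $z$.

At the start, $(\mathbb E\|Y_0\|)^2\le\gamma^2+o(1)$. By continuity there is a point $Q_m$ on the path with $(\mathbb E\|Y_{Q_m}\|)^2=x_0$. Every subsequence has a further subsequence along which $Q_m\to Q_*$, and $Q_*\ne0$ by equicontinuity.

If $Q_*$ is on the second part of the path, put $z_*=z$. Otherwise $Q_*=g(z_*)I$ for some $z_*>z$. In both cases (9) gives

$$\Phi_{z_*}(Q_*)-\Phi_{z_*}^0\le\sup_sJ_{\beta,\lambda}(sR).$$

Consider the event

$$\mathcal E=\{x<\|W\|<x_1,\ \log\det(z_*-W)\ge m(\Phi_{z_*}^0-\varepsilon)\}.$$

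By the three properties above, $\mathbb P_u(\mathcal E)\ge\frac12$ for large $m$ whenever $Q(u)$ lies in a small fixed ball $\mathcal U$ around $Q_*$. On $\mathcal E$ we have $Z(z_*,\mathcal U)\le1/\det(z_*-W)$. By Fubini's theorem,

$$\tfrac12\,\mathbb EZ(z_*,\mathcal U)\le\mathbb E[Z(z_*,\mathcal U)1_{\mathcal E}]\le\mathbb P(\mathcal E)\,e^{-m(\Phi_{z_*}^0-\varepsilon)}.$$

Apply (8), let $\varepsilon\to0$, and take the infimum over $R$. □

## 5 The noise floor

### 5.1 Reduction to a band of frequencies

The first lemma confines the norm to one arc, at the price of a slightly longer window. The second shows that the norm on an arc depends little on the window once the spacing $h$ is fixed.

**Lemma 2 (Localization)** *For arbitrary $\xi_k$ and integers $a,p\ge1$ with $a\le n$ and $d+2p\le n$,*

$$\Big(1-\frac n{2ap}\Big)\|Y_{d,n}\|^2\le\max_{|A|=a}\|Y_{d+2p,n}[A]\|^2,$$

*the maximum being over arcs.*

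*Proof.* Let $\Xi$ have columns $\xi_k$, let $\Omega=\operatorname{diag}(e^{2\pi ik/n})$, and put $G_l=n^{-1}\Omega^{-l}\Xi^*\Xi\,\Omega^l\succeq0$. Then $Y_{d,n}^*Y_{d,n}=\sum_{0\le l<d}G_l$.

Put $M=\sum_{0\le l<d+2p}G_l$, and let $\Pi_A$ be the coordinate projection on $A$. Summing over all $n$ arcs and comparing entries gives

$$\frac1a\sum_A\Pi_AM\Pi_A=\sum_{l\bmod n}F(l)\,\Omega^{-l}M\Omega^l,\qquad F(l)=\frac1{an}\Big|\sum_{k=0}^{a-1}e^{2\pi ikl/n}\Big|^2.$$

The weights $F(l)$ sum to one, and $F(l)\le n/(4al^2)$ for $0<|l|\le n/2$. So the indices $|l|\le p$ carry weight at least $1-n/(2ap)$.

For each of these indices, $\Omega^{-l}M\Omega^l\succeq\sum_{j=p}^{p+d-1}G_j$, and this last matrix has norm $\|Y_{d,n}\|^2$. The left side has norm at most $\max_A\|\Pi_AM\Pi_A\|$, because $\sum_A\Pi_A=aI$. □

**Lemma 3 (Change of window)** *For all $T,C,\varepsilon>0$ there is $d_0$ with the following property. Let $d,d'\ge d_0$, possibly depending on $m$, and let $md/n$ and $md'/n'$ have the same limit in $(0,T]$. Let $A$ index at most $Tm$ consecutive vectors $\xi_k$, either independent standard complex Gaussians or Fourier coefficients of $E$. Then, for large $m$,*

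$$\mathbb P\Big(\big|\,\|Y_{d,n}[A]\|-\|Y_{d',n'}[A]\|\,\big|>\varepsilon\Big)\le e^{-Cm}.$$

*Proof.* Number the arc from zero. Identify $w_d(t)$ isometrically with the step function $e^{2\pi it\lfloor xd\rfloor/d}$ in $L^2[0,1]$. Then $\|w_d(t)-w_{d'}(t)\|\le2\pi|t|/d_0$, and $w_d$ is $2\pi$-Lipschitz in $t$.

The difference of the two matrices therefore has columns $\xi_k\otimes\Delta_k$ with

$$\sqrt m\,\|\Delta_k\|\le2\pi T^{5/2}/d_0+o(1).$$

By Schur's inequality for the entrywise product of Gram matrices, its norm is at most $\|\Xi\|\max_k\|\Delta_k\|$, where $\Xi$ now has the columns indexed by $A$.

The matrix $\Xi$ splits into at most three blocks, each with independent Gaussian entries. Hence $\|\Xi\|\le C'(T,C)\sqrt m$ outside probability $e^{-Cm}$. Choose $d_0$ accordingly. □

### 5.2 The limit

**Theorem 2 (Exact noise floor)** *The limit $\Lambda=\lim_d\Lambda_d$ exists and is finite. It equals $\sqrt\beta$ if and only if $\alpha=0$. For Gaussian noise in the regime (1) and every fixed $i$,*

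$$\ell_i(E)\longrightarrow\rho_*:=(1+\Lambda)(1+\beta/\Lambda)\quad\text{in probability.}$$

*Proof.* Let $\Lambda^-$ and $\Lambda^+$ be the lower and upper limits of $\Lambda_d$. By Theorem 1 and (5), both are finite. They both equal $\sqrt\beta$ if $\alpha=0$, and both exceed it if $\alpha>0$.

Fix a small $\varepsilon>0$. In every use of Lemma 3 below, $C=\alpha+1$ and $T$ depends only on $\varepsilon$ and $\beta$. Thus $d$ can be chosen after $d_0$.

*Upper bound.* Let $\lambda>\Lambda^-$. Choose a large $d$ with $I_d(\beta,\lambda)>\alpha$. Put

$$c=1+2\varepsilon,\qquad p=\lceil\varepsilon L\rceil,\qquad a=\Big\lceil\frac N{\varepsilon p}\Big\rceil,\qquad n=\Big\lfloor\frac{dN}{L+2p}\Big\rfloor.$$

Then $md/n\to c\beta$, $a\sim m/(\varepsilon^2\beta)$, and $2a+1\le n$. By Lemma 2,

$$(1-\varepsilon)\|Y_{L,N}\|^2\le\max_{|A|=a}\|Y_{L+2p,N}[A]\|^2.$$

On an arc inside $(0,N/2)$ or $(N/2,N)$, the $\xi_k$ are independent. Lemma 3 compares that block with a submatrix of the matrix $Y_{d,n}$ of Proposition 1, now with ratio $c\beta$. Note that $\theta_{c\beta}(c\lambda)\le c\,\theta(\lambda)$. Proposition 1(a) and (5) give

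$$\mathbb P\big(\|Y_{L+2p,N}[A]\|>\sqrt{c\,\theta(\lambda)}+\varepsilon\big)\le e^{-m(I_d(\beta,\lambda)-o(1))}+e^{-(\alpha+1)m}.$$

There are at most $N=e^{(\alpha+o(1))m}$ arcs, so a union bound applies.

The remaining arcs lie in $\{|k|\le a\}$ or $\{|k-N/2|\le a\}$. For each of these two sets, the matrix $Y=Y_{d,n}[A]$ has dimensions $O(m)$ and satisfies

$$\mathbb EYY^*\preceq I,\qquad\mathbb EY^*Y=(md/n)I,\qquad v^2=d/n.$$

By (3) and concentration, its norm is at most $1+\sqrt{c\beta}+o(1)$ with high probability. This is below $\sqrt{c\,\theta(\lambda)}$, and Lemma 3 applies again.

Letting $\varepsilon\to0$ and $\lambda\downarrow\Lambda^-$ gives $\|Y_{L,N}\|^2\le\theta(\Lambda^-)+o(1)$ in probability. The same bound holds for $\rho$, because $\mathcal H_L(E)$ is a submatrix of $\mathcal C$ and $K/N\to1$.

If $\alpha=0$, this finishes the proof, since Lemma 1 places a positive fraction of the eigenvalues in every neighbourhood of $\gamma^2$.

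*Lower bound.* Let $\alpha>0$ and $\sqrt\beta<\lambda<\Lambda^+$. Choose a large $d$ with $\lambda<\Lambda_d$. By (5), $I_d(\beta,\lambda)<\alpha$. Put

$$p=\lceil\varepsilon d\rceil,\qquad c=1+\frac{2p}d,\qquad n=\Big\lfloor\frac{(d+2p)N}L\Big\rfloor,\qquad a=\Big\lceil\frac n{\varepsilon p}\Big\rceil.$$

Then $c\le1+3\varepsilon$, $md/n\to\beta/c$, and eventually $a\le4m/(\varepsilon^2\beta)$. For small $\varepsilon$ we have $\lambda/c>\sqrt{\beta/c}$. Moreover,

$$\theta_{\beta/c}(\lambda/c)>\theta(\lambda)/c,\qquad I_d(\beta/c,\lambda/c)\le I_d(\beta,\lambda)<\alpha.$$

By Proposition 1(b), $\|Y_{d,n}\|^2>\theta(\lambda)/c$ with probability at least $e^{-\alpha'm}$, for some $\alpha'<\alpha$.

Apply Lemma 2. Its $n=O(m)$ arcs are identically distributed, so passing to one fixed arc costs only a factor $n$ in probability. Then apply Lemma 3 to the windows $d+2p$ and $L$. For every arc $A\subset(0,N/2)$ of length $a$ we obtain

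$$\mathbb P\big(\|Y_{L,N}[A]\|\ge\sqrt{(1-\varepsilon)\theta(\lambda)/c}-\varepsilon\big)\ge e^{-(\alpha'+o(1))m}.$$

There are $e^{(\alpha+o(1))m}$ disjoint such arcs, and they are independent. The number on which this event occurs therefore tends to infinity in probability.

Comparison with the upper bound gives $\Lambda^+=\Lambda^-$ and $\|Y_{L,N}\|^2\to\rho_*$.

Vectors supported on disjoint arcs are orthogonal. By Ky Fan's principle, the top $i$ eigenvalues of $Y_{L,N}^*Y_{L,N}$ have sum at least $i\rho_*-o(1)$. Each is at most $\rho_*+o(1)$, so each tends to $\rho_*$.

*Removal of the added columns.* Let $\Pi$ be the spectral projection of $\mathcal C^\top\mathcal C/N$ on $[\rho_*-\varepsilon,\infty)$. Its rank tends to infinity in probability. Let $\Pi'$ project on the last $L-1$ coordinates.

The law of $\mathcal C$ is invariant under cyclic shifts of its columns. Hence

$$\mathbb E\,\frac{\operatorname{tr}\Pi\Pi'}{\max(1,\operatorname{tr}\Pi)}\le\frac LN\to0.$$

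With high probability, the range of $\Pi$ therefore has a subspace of at least half its dimension on which $\|\Pi'y\|\le\varepsilon\|y\|$. On that subspace,

$$\|\mathcal C(I-\Pi')y\|\ge\big(\sqrt{N(\rho_*-\varepsilon)}-\varepsilon\|\mathcal C\|\big)\|y\|.$$

The non-zero singular values of $\mathcal C(I-\Pi')$ are those of $\mathcal H_L(E)$. Letting $\varepsilon\to0$ completes the proof. □

**Corollary 1 (The correction to the edge)** *Put $\kappa_*=\rho_*/(1+\sqrt\beta)^2-1$. Then $\kappa_*>0$ for every $\alpha>0$. For fixed $\beta$, as $\alpha\downarrow0$,*

$$\kappa_*=\alpha\sqrt\beta\,(1+o(1)),\qquad\Lambda=\sqrt\beta\,\Big(1+(1+\sqrt\beta)\sqrt\alpha+o(\sqrt\alpha)\Big).$$

*For every $\alpha>0$,*

$$\beta(1+\alpha)\le\rho_*\le\big(1+\sqrt\beta+\sqrt{\alpha\beta}\big)^2.$$

*Proof.* Positivity is part of Theorem 2. Theorem 1 and (5) give $1-\beta/\Lambda^2\sim2\gamma\sqrt\alpha$. The expansions follow, since $\rho_*-\gamma^2=(\Lambda-\sqrt\beta)^2/\Lambda$.

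For $0<k<N/2$, the event $\|\xi_k\|^2\ge m(1+\alpha)$ has probability $e^{-m(\alpha-\log(1+\alpha)+o(1))}$. By independence it occurs for some $k$ with high probability. The corresponding column of $Y_{L,N}$ gives the lower bound.

In Proposition 1, Gaussian concentration gives $\mathbb P(\|Y\|\ge\mathbb E\|Y\|+t)\le e^{-t^2/h}$. By part (b), $I_d(\beta,\lambda)\ge(\sqrt{\theta(\lambda)}-\gamma)^2/\beta$. This gives the upper bound. □

## 6 The count of oscillatory modes

### 6.1 The weakest separable mode

**Theorem 3 (Sharp separation condition)** *Assume (1) and Gaussian noise. Let $\mathcal H_L(X^{\rm sig})$ have fixed rank $2\mu$, and let $\ell_i(X^{\rm sig})\to\lambda_i\in(0,\infty)$ for $i\le2\mu$. Put $\lambda_i=0$ for $i>2\mu$. For every fixed $i$,*

$$\ell_i(X)\longrightarrow\theta\big(\max(\lambda_i,\Lambda)\big)\quad\text{in probability.}$$

*The interval $[\ell_{2\mu+1}(X),\ell_{2\mu}(X))$ of thresholds that return $2\mu$ has positive limiting length if and only if $\lambda_{2\mu}>\Lambda$.*

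*Proof.* Put $Y=\mathcal H_L(E)/\sqrt K$ and $P=\mathcal H_L(X^{\rm sig})/\sqrt K$. Let $\lambda>\Lambda$ differ from every $\lambda_i$, and put $z=\sqrt{\theta(\lambda)}$. By Theorem 2, $\|Y\|\le z-\delta$ with high probability for some $\delta>0$.

By Sylvester's law of inertia, the number of eigenvalues of $\check Y+\check P$ above $z$ equals the number of eigenvalues above one of

$$(z-\check Y)^{-1/2}\,\check P\,(z-\check Y)^{-1/2}.$$

Apply Lemma 1 to a truncation of $(z-x)^{-1}$. The compression of $(z-\check Y)^{-1}$ to the left and right singular vectors of $P$ converges to $\operatorname{diag}(g_1(z)I_{2\mu},g_2(z)I_{2\mu})$. By (2), $g_1(z)g_2(z)=1/\lambda$. The non-zero eigenvalues of the displayed matrix therefore tend to $\pm\sqrt{\lambda_i/\lambda}$.

Thus, with high probability, exactly $|\{i:\lambda_i>\lambda\}|$ of the $\ell_i(X)$ exceed $\theta(\lambda)$. Finally, interlacing gives $\ell_i(X)\ge\ell_{i+2\mu}(E)$, and the right side tends to $\theta(\Lambda)$. □

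Since $\rho_*=1+\beta+\Lambda+\beta/\Lambda$, the sharp level $\Lambda$ lies below the floor itself. For $\alpha>0$ it lies strictly above the level $\sqrt\beta$ that holds for independent entries [11].

**Corollary 2 (The calibrated rule)** *Under the assumptions of Theorem 3, count the $\ell_i(X)$ above $\widehat\sigma^2(1+\sqrt{mL/K})^2(1+\kappa)$, where $\kappa$ is fixed and $\widehat\sigma^2\to1$ in probability.*

*(a) If $\kappa<\kappa_*$, the count tends to infinity in probability.*

*(b) If $\kappa>\kappa_*$, $\lambda_{2\mu}>\Lambda$ and $\theta(\lambda_{2\mu})>\gamma^2(1+\kappa)$, the count is $2\mu$ with high probability.*

*Proof.* The threshold tends to $\gamma^2(1+\kappa)$. Compare it with the limits in Theorem 3. □

### 6.2 Non-Gaussian noise

**Proposition 2 (Other noise distributions)** *Assume (1) and $m\le K^{1/3}$. Theorems 2 and 3 and Corollary 2 hold if the entries of $E$ are independent, with mean zero, variance one and uniformly bounded third absolute moments.*

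*Proof.* Let $Y=\mathcal H_L(X)/\sqrt K$ and fix $i$. Let $M$ be the $i$-th additive compound of $\check Y$, whose eigenvalues are the sums of $i$ eigenvalues of $\check Y$ with distinct indices. For $s=\log^2K$,

$$F=s^{-1}\log\operatorname{tr}e^{sM}=\sigma_1(Y)+\dots+\sigma_i(Y)+O(1/\log K).$$

The matrix $M$ is affine in each noise sample, with coefficient of norm at most $i/\sqrt K$. By Duhamel's formula and Hölder's inequality, the $k$-th derivative of $\operatorname{tr}e^{sM}$ in that sample is at most $(si/\sqrt K)^k\operatorname{tr}e^{sM}$ in modulus.

Hence, for $\chi$ with three bounded derivatives, the third derivative of $\chi(F)$ in any sample is $O(s^2K^{-3/2})$.

Replace the $mN$ samples by Gaussians one at a time, expanding to second order. This changes $\mathbb E\chi(F)$ by $O(mNs^2K^{-3/2})=o(1)$. The sums of the top singular values therefore have the same constant limits as in the Gaussian case. Taking differences gives the limits of the individual singular values. □

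## 7 Discussion

In the regime (1), the Marchenko–Pastur calibration of [1] is asymptotically exact precisely when the number of channels grows faster than $\log L$. At the logarithmic scale, rare frequency bands exceed the edge, and every fixed quantile of the relative excess converges to $\kappa_*>0$.

Written in terms of the dimensions, the first-order correction is

$$\alpha\sqrt\beta\approx L^{1/2}(\log L)\,K^{-1/2}\,m^{-1/2}.$$

Its power of $K$ is close to the one fitted in [1], and the logarithm is consistent with a fitted power of $L$ above one half. Its power of $m$ differs from the fit.

The results have the following limits.

- **Finite sizes.** The expansion takes the limit (1) first and then lets $\alpha\to0$, and no rate of convergence is proved. It does not replace simulation for small arrays. At $m=8$, $L=40$, $N=1000$ it gives $0.27$, while [1] measures $0.112$.
- **Other regimes.** The noise is white in time and across channels. A fixed number of channels is not covered.
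- **Other estimators.** Theorem 3 concerns a gap of positive limiting size among the leading eigenvalues. It does not exclude the detection of weaker modes by other statistics.

## REFERENCES

[1] Bernadotte A., Menshikov I. "Multichannel Singular Spectrum Analysis: Counting Oscillatory Modes and Recovering Their Spatial Loadings." Aicumene Preprint 2026.044v2. 2026.

[2] Loubaton P. "On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices." Journal of Theoretical Probability. 2016. Vol 29. arXiv:1405.2006.

[3] Bandeira A. S., Boedihardjo M. T., van Handel R. "Matrix concentration inequalities and free probability." Inventiones Mathematicae. 2023. Vol 234. arXiv:2108.06312.

[4] Sen A., Virág B. "The top eigenvalue of the random Toeplitz matrix and the sine kernel." Annals of Probability. 2013. Vol 41.

[5] Onatski A. "Precise asymptotics for the norm of large random rectangular Toeplitz matrices." 2025. arXiv:2509.04349.

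[6] Bandeira A. S., van Handel R. "Sharp nonasymptotic bounds on the norm of random matrices with independent entries." Annals of Probability. 2016. Vol 44.

[7] Guionnet A., Husson J. "Large deviations for the largest eigenvalue of Rademacher matrices." Annals of Probability. 2020. Vol 48.

[8] Ducatez R., Guionnet A., Husson J. "Large deviation principle for the largest eigenvalue of random matrices with a variance profile." 2024. arXiv:2403.05413.

[9] Guionnet A., Husson J., Reker J. "LDP for the largest eigenvalue of Kronecker random matrices." 2025. arXiv:2512.15953.

[10] Cook N. A., Ducatez R., Guionnet A. "Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices." Preprint. 2023.

[11] Benaych-Georges F., Nadakuditi R. R. "The singular values and vectors of low rank perturbations of large rectangular random matrices." Journal of Multivariate Analysis. 2012. Vol 111.

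[12] Pham G.-T., Loubaton P., Vallet P. "Performance analysis of spatial smoothing schemes in the context of large arrays." IEEE Transactions on Signal Processing. 2016. Vol 64.

[13] Chatterjee S. "A generalization of the Lindeberg principle." Annals of Probability. 2006. Vol 34.

[14] Zittartz J., Langer J. S. "Theory of bound states in a random potential." Physical Review. 1966. Vol 148.

[15] Parfenov M., Burmistrov I. "Spectrum of the steady-state distribution function of disordered Lindbladian fermions at large channel number." 2026. arXiv:2610.38805.

[16] Amick C. J., Toland J. F. "Uniqueness and related analytic properties for the Benjamin–Ono equation: a nonlinear Neumann problem in the plane." Acta Mathematica. 1991. Vol 167.

[17] Frank R. L., Lenzmann E. "Uniqueness of non-linear ground states for fractional Laplacians in $\mathbb R$." Acta Mathematica. 2013. Vol 210.

[18] Helton J. W., Rashidi Far R., Speicher R. "Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints." International Mathematics Research Notices. 2007.
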